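\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\keywords{Robust control theory, diffusion equation, uncertain sensor location, output feedback, nonlinear controller}
\subjclass[2020]{Primary 93D21; Secondary 93D15, 93C20, 93B52}

\title[Point observation at an unknown moving location]{Stabilisation of the diffusion equation with boundary control and point observation at an unknown moving location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A diffusion equation $w_t=\Delta w+qw$ on a bounded smooth domain, with finitely many Neumann boundary controls, is observed at a point that moves in a compact set $K$ in an arbitrary and unknown way. We show that one controller stabilises it exponentially for all such motions if and only if stabilisation is possible from each fixed, known point of $K$. The controller is nonlinear, and in general it has to be. For a rod with large reaction coefficient $\lambda$, motions about an interior point, of unrestricted speed and of amplitude exponentially small in $\sqrt\lambda$, rule out uniform stability under every linear controller, time-varying or not. If a point actuator is displaced by the same amount, with jumps allowed, then no causal controller is stabilising.
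\end{abstract}

\maketitle

\section{Introduction}

\noindent This article determines exactly how much uncertainty in the position of a point sensor can be tolerated when a diffusion equation is stabilised from the boundary. The position is allowed to vary with time.

The basic example is the rod
\begin{equation}\label{rod}
\begin{gathered}
w_t=w_{xx}+\lambda w\quad(0<x<1),\\
w_x(0,t)=0,\qquad w_x(1,t)=u(t),\qquad y(t)=w(a(t),t).
\end{gathered}
\end{equation}
Its modes are $\varphi_k(x)=\cos(k\pi x)$, with eigenvalues $\lambda_k=\lambda-\pi^2k^2$, $k\ge0$. The zeroes of the modes that do not decay form the set
$$
Z_\lambda:=\Big\{\frac{2j-1}{2k}:\ 1\le j\le k,\ \ \pi^2k^2\le\lambda\Big\}.
$$
If $a$ is constant and known, then the Hautus test for stabilisation by output feedback reads $a\notin Z_\lambda$ (see \cite{CurZwa} for the general theory, and \cite{KatFri} for finite-dimensional designs with point measurements).

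\smallskip

\noindent{\bf Motivation.} Sasane \cite{Sas} studied \eqref{rod} with $\lambda=0$ and a constant but imperfectly known $a$. He proved that the transfer function is locally Lipschitz in $a$ for an extension of Vinnicombe's $\nu$-metric \cite{Vin}. Such an estimate supplies an interval of safe positions for a given linear time-invariant controller. It does not identify the sets of positions that {\em some} controller can handle. Nor does it apply to a sensor that slips or vibrates, since there is then no transfer function.

Motion brings two new difficulties. The sensor can follow a zero of the temperature profile, and so report nothing while the state grows. Also, its position cannot be learnt, because past positions say nothing about the present one. We show that, for the existence of a stabilising controller, neither difficulty matters, provided that nonlinear controllers are admitted.

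\smallskip

\noindent{\bf Contributions.} We prove the following.
\begin{itemize}
\item A necessary and sufficient condition for stabilisation when the observation operator varies in an unknown way in a strongly compact set of bounded operators (Theorem~\ref{thm_main}). The plant is known, has a compact analytic semigroup, and has finitely many inputs and outputs; finite-dimensional plants are included. Under this condition one controller gives exponential decay and a finite gain from disturbances and measurement noise.
\item For $w_t=\Delta w+qw$ in any dimension, the condition is the Hautus test at each {\em frozen} sensor position (Theorem~\ref{thm_pde}). For \eqref{rod}, the tolerance about a nominal position $c$ is thus exactly $\dist(c,Z_\lambda)$.
\item For \eqref{rod} and fixed $c\in(0,1)$, linear controllers, with arbitrary memory and time dependence, can be uniformly stabilising only for amplitudes exponentially small in $\sqrt\lambda$, if the speed of the sensor is unrestricted (Theorem~\ref{thm_rod}). At $c=\frac13$, the tolerance is $e^{-\Theta(\sqrt\lambda)}$ for linear controllers, and of order $\lambda^{-1/2}$ for general ones.
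\item The usual duality between sensors and actuators fails. For a point actuator with piecewise continuous motion, the exponentially small bound applies to all causal controllers, even those that measure the full state and the current position (Theorem~\ref{thm_rod}).
\end{itemize}
The nonlinear controller is built to decide what is possible. Its gain and its number of samples can be very large, and we do not estimate them.

We recall the closest earlier work. Point sensors moving along a {\em known} path were studied in \cite{CasZua,Kha}. For a {\em constant} unknown plant in a compact set of finite-dimensional systems, switching controllers were given in \cite{FuBar}. A recent discrete-time result of this type, with examples where linear time-invariant feedback fails, is \cite{SHW}. These methods search for a controller that suits the true plant, and rely on that plant being fixed. An unknown time-varying {\em scalar} sensor gain was treated, for a class of triangular systems, in \cite{CQSL}. Finite-dimensional examples in which nonlinear state feedback outperforms linear state feedback against time-varying uncertainty appear in \cite{Pet,BlaMeg}.

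Our proofs borrow three ideas. Alternating between probing and steering goes back to \cite{Son,Cor}. The input was used to extract the state from a coarse measurement in \cite{Del}. Polyhedral norms and diagonal dominance are standard tools for differential inclusions \cite{MolPya}.

The article is arranged as follows:
\begin{itemize}
\item Section~\ref{sec_abstract} proves the general criterion.
\item Section~\ref{sec_system} applies it to diffusion equations.
\item Section~\ref{sec_linear} treats linear controllers and moving actuators.
\end{itemize}

\section{Stabilisation with an unknown sensor: abstract case}\label{sec_abstract}

\noindent Let $X$ be a real Banach space, and let $|\cdot|$ denote the Euclidean norm. We assume the following.
\begin{itemize}
\item[(A1)] $A$ generates an analytic $C_0$-semigroup $S$ on $X$, and $S(t)$ is compact for $t>0$.
\item[(A2)] $b:(0,\infty)\to\calL(\mR^m,X)$ satisfies $b(t+\tau)=S(t)b(\tau)$ and $\int_0^1\|b(t)\|\,dt<\infty$.
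\item[(A3)] $\calC\subset\calL(X,\mR^p)$ is nonempty and compact in the strong operator topology.
\end{itemize}
One should think of $b(t)$ as $S(t)B$, with $B$ possibly unbounded. For a locally bounded measurable input $u$, put $z_u(t):=\int_0^tb(t-\tau)u(\tau)\,d\tau$. The system is
\begin{equation}\label{system}
\begin{aligned}
x(t)&=S(t)x(0)+z_u(t)+\int_0^tS(t-\tau)f(\tau)\,d\tau,\\
y(t)&=C(t)x(t)+v(t).
\end{aligned}
\end{equation}
The {\em sensor signal} $C(\cdot)$ is any function from $[0,\infty)$ to $\calC$. The disturbance $f$ is strongly measurable, and we write
$$
D:=\sup_{t\ge0}\|f(t)\|+\sup_{t\ge0}|v(t)|.
$$
A {\em controller} is a causal map $y\mapsto u$.

By uniform boundedness, there is a $\Gamma\ge1$ with $\|C\|\le\Gamma$ for $C\in\calC$. The smallest possible reading of the state $x$ is
$$
V(x):=\min_{C\in\calC}|Cx|.
$$
We have $V(\alpha x)=|\alpha|V(x)$ and $|V(x)-V(x')|\le\Gamma\|x-x'\|$.

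Fix a decay rate $\omega\ge0$. Let $P$ be the real spectral projection for the eigenvalues of $A$ with real part $\ge-\omega$. Since $S$ is compact, $X_+:=PX$ is finite-dimensional, and there are $\sigma>\omega$ and $M_0$ such that
$$
\|S(t)(1-P)\|\le M_0e^{-\sigma t}\qquad(t\ge0);
$$
see \cite[Chapter~V]{EngNag}. On $X_+$ the semigroup extends to a group, with generator $A_+$. By (A2), $B_+:=S(-t)Pb(t)$ does not depend on $t$. Our two conditions are:
\begin{itemize}
\item[(C)] The pair $(A_+,B_+)$ is controllable.
\item[(V)] For each $\xi\in X_+\setminus\{0\}$ there is a $t\ge0$ with $V(S(t)\xi)>0$.
\end{itemize}
Thus (V) says that no free motion in $X_+$ can be hidden for ever. We shall use the standard fact that a nonzero exponential polynomial, all of whose exponents have real part $\ge-\omega$, is not $o(e^{-\omega t})$ as $t\to\infty$.

The first lemma makes (V) easy to check. For $\varrho\ge-\omega$, let $E_\varrho$ be spanned by the real and imaginary parts of the eigenvectors whose eigenvalues have real part $\varrho$.

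\begin{lemma}\label{lem_leading}
It suffices to verify {\em(V)} for the nonzero vectors of the spaces $E_\varrho$. If $A_+$ has only real eigenvalues, then {\em(V)} is equivalent to
\begin{itemize}
\item[\em(H)] $C\varphi\neq0$ for every $C\in\calC$ and every eigenvector $\varphi\in X_+$ of $A_+$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\xi\in X_+\setminus\{0\}$ as a sum of generalised eigenvectors $\xi_\mu$. Let $\varrho$ be the largest real part of a $\mu$ with $\xi_\mu\ne0$. Let $k$ be the largest integer such that $(A-\mu)^k\xi_\mu\ne0$ for some $\mu$ with $\operatorname{Re}\mu=\varrho$. Then
$$
\xi':=\frac1{k!}\sum_{\operatorname{Re}\mu=\varrho}(A-\mu)^k\xi_\mu\in E_\varrho\setminus\{0\}.
$$
With $U(t):=e^{-\varrho t}S(t)|_{E_\varrho}$, we have $t^{-k}e^{-\varrho t}S(t)\xi-U(t)\xi'\to0$ as $t\to\infty$. The group $U$ is quasi-periodic, so $U(t_n)\to1$ for some $t_n\to\infty$. Hence if $V(S(t_0)\xi')>0$, then $V(S(t_0+t_n)\xi)>0$ for large $n$.

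If the eigenvalues are real, then $E_\varrho$ is an eigenspace or $\{0\}$, and on it $V(S(t)\varphi)=e^{\varrho t}V(\varphi)$. This gives the second claim.
\end{proof}

\begin{lemma}\label{lem_windows}
Assume {\em(V)} and $X_+\ne\{0\}$. Then there are $L,\gamma>0$ and intervals $\Delta_1,\dots,\Delta_J\subset(0,L)$ of positive length such that
$$
\max_jV(S(\tau_j)\xi)\ge\gamma\|\xi\|
$$
for all $\xi\in X_+$ and all choices of $\tau_j\in\Delta_j$.
\end{lemma}

\begin{proof}
By (V) and continuity in $t$, the open sets $\{\xi:V(S(t)\xi)>0\}$, $t>0$, cover the unit sphere of $X_+$. Let $t_1,\dots,t_J$ give a finite subcover. Then $\max_jV(S(t_j)\xi)$ has a positive minimum $2\gamma$ on the sphere. Take $\Delta_j\ni t_j$ so short that $\Gamma\|(S(\tau)-S(t_j))|_{X_+}\|\le\gamma$ for $\tau\in\Delta_j$, and take $L$ large.
\end{proof}

\noindent Next we show that the input can lead the whole state close to any finite list of points of $X_+$, at prescribed times.

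\begin{lemma}\label{lem_steer}
Assume {\em(C)}, and let $\eta>0$.
\begin{enumerate}
\item Given $0<t_1<\dots<t_k$ and $\xi_1,\dots,\xi_k\in X_+$, there is a $u\in C_c^\infty((0,t_k);\mR^m)$ with $\|z_u(t_i)-\xi_i\|\le\eta$ for all $i$.
\item Given $\tau>0$ and a linear map $\Lambda:X_+\to X_+$, there is a linear map $X_+\ni\xi\mapsto u_\xi\in C_c^\infty((0,\tau);\mR^m)$ with $\|z_{u_\xi}(\tau)-\Lambda\xi\|\le\eta\|\xi\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\calR$ be the closed span of the ranges of the $b(t)$, $t>0$. It is invariant under $S$, and contains every $z_u(t)$.

We claim that $X_+\subset\calR$. Let $\ell\in X^*$ annihilate $\calR$. For $t\ge1$,
$$
\ell S(t)B_+=-\ell S(t-1)(1-P)b(1)=O(e^{-\sigma t}).
$$
So the exponential polynomial on the left is zero. By (C), $\ell$ vanishes on $X_+$, and the Hahn--Banach theorem gives the claim.

For each $\tau>0$, the vectors $z_u(\tau)$ with $u\in C_c^\infty((0,\tau);\mR^m)$ are dense in $\calR$. Indeed, if $\ell$ annihilates them, then $\ell b(t)=0$ on $(0,\tau)$, and hence on $(0,\infty)$ by analyticity.

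With $t_0:=0$, we have
$$
z_u(t_i)=S(t_i-t_{i-1})z_u(t_{i-1})+z_{u(t_{i-1}+\,\cdot\,)}(t_i-t_{i-1}).
$$
Both $\xi_i$ and the first term lie in $\calR$. So (1) follows by choosing $u$ on the intervals $(t_{i-1},t_i)$ in turn. For (2), apply (1), with a smaller $\eta$, to the images under $\Lambda$ of a basis of $X_+$.
\end{proof}

\noindent{\bf The controller.} If the input cancels the state, then the reading is zero whatever the sensor does. If it does not, then Lemma~\ref{lem_windows} forces a nonzero reading at one of $J$ instants. So a guess for the state can be tested without knowing the sensor. Lemma~\ref{lem_steer} lets us interleave any number of such tests in one interval of length $L$. Thus greater accuracy costs no extra time in which the state could grow.

Assume (C), (V) and $X_+\neq\{0\}$. Let $G\ge1$ bound $\|S(t)|_{X_+}\|$ for $|t|\le L+1$, and set $R:=G/\gamma$. There are two design parameters, $T_0>0$ and $\eta\in(0,1]$. Put
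$$
T_1:=T_0+L,\qquad T:=T_1+L+1.
$$
Choose $\zeta_1,\dots,\zeta_Q$ in the closed ball of radius $R$ in $X_+$, so that each point of this ball is within $\eta$ of one of them. Choose distinct times $\tau_{ij}\in\Delta_j$, $1\le i\le Q$, $1\le j\le J$. By Lemma~\ref{lem_steer}, there are a smooth input $u_*$ supported in $(0,L)$, and smooth inputs $u_\xi$ supported in $(0,1)$ and linear in $\xi\in X_+$, such that
\begin{equation}\label{inputs}
\begin{gathered}
\|z_{u_*}(\tau_{ij})+S(\tau_{ij})\zeta_i\|\le\eta,\qquad\|z_{u_*}(L)\|\le\eta,\\
\|z_{u_\xi}(1)+S(L+1)\xi\|\le\eta\|\xi\|.
\end{gathered}
\end{equation}
The controller repeats the following with period $T$, and keeps no information from one period to the next.
\begin{itemize}
\item On $[0,T_1]$, apply $u=0$, and record $r:=\max_j|y(T_0+\tau_{1j})|$.
\item On $[T_1,T_1+L]$, apply $u(t)=r\,u_*(t-T_1)$, and record the scores $s_i:=\max_j|y(T_1+\tau_{ij})|$.
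\item On $[T-1,T]$, apply $u(t)=u_{\widehat\xi}\,(t-T+1)$, where $\widehat\xi:=0$ if $r=0$, and otherwise
$$
\widehat\xi:=r\,\frac{\sum_ip_i\zeta_i}{\sum_ip_i},\qquad p_i:=\max\big\{0,\ \eta r+\min_ks_k-s_i\big\}.
$$
\end{itemize}
The input is a positively homogeneous function of finitely many earlier samples of $y$. This function is globally Lipschitz. Indeed, the $p_i$ are Lipschitz, and $\sum_kp_k\ge\max\{\eta r,p_i\}$. So $rp_i/\sum_kp_k$ has an essentially bounded gradient in $(r,s_1,\dots,s_Q)$ on $\{r>0\}$, and it tends to $0$ with $r$.

\begin{proposition}\label{prop_period}
There is a constant $M_1$ independent of $T_0$ and $\eta$, and a constant $M_2=M_2(T_0,\eta)$, such that for every sensor signal
$$
\|x(T)\|\le M_1\big(e^{-\sigma T_0}+\eta\|S(T_1)P\|\big)\|x(0)\|+M_2D,
$$
and $\|x(t)\|+|u(t)|\le M_2(\|x(0)\|+D)$ for $0\le t\le T$.
\end{proposition}

\begin{proof}
Put $\xi:=S(T_1)Px(0)$ and
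$$
e(t):=S(t)(1-P)x(0)+\int_0^tS(t-\tau)f(\tau)\,d\tau.
$$
Then $x(t)=S(t-T_1)\xi+z_u(t)+e(t)$. For some $M'=M'(T_0)$,
\begin{equation}\label{eps}
\varepsilon:=\sup_{T_0\le t\le T}\big(\Gamma\|e(t)\|+|v(t)|\big)\le\Gamma M_0e^{-\sigma T_0}\|x(0)\|+M'D.
\end{equation}
Set $E:=\varepsilon+\Gamma\eta r$.

\smallskip
\noindent{\em Step 1: The scale.} The sample $y(T_0+\tau_{1j})$ is within $\varepsilon$ of the vector $CS(\tau_{1j})S(-L)\xi$, for some $C\in\calC$. As $\|\xi\|\le G\|S(-L)\xi\|$, Lemma~\ref{lem_windows} gives
\begin{equation}\label{scale}
\|\xi\|/R-\varepsilon\le r\le\Gamma G\|\xi\|+\varepsilon.
\end{equation}
So $\xi$ is within $R\varepsilon$ of the ball of radius $Rr$, and there is an $i_0$ with
$$
\|\xi-r\zeta_{i_0}\|\le R\varepsilon+\eta r\le(R+1)E.
$$

\smallskip
\noindent{\em Step 2: The estimate.} By \eqref{inputs}, the sample $y(T_1+\tau_{ij})$ is within $E$ of $CS(\tau_{ij})(\xi-r\zeta_i)$, for some $C\in\calC$. By Lemma~\ref{lem_windows}, for each $i$,
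$$
\gamma\|\xi-r\zeta_i\|-E\le s_i\le\Gamma G\|\xi-r\zeta_i\|+E.
$$
If $p_i>0$, then $s_i\le s_{i_0}+\eta r\le(\Gamma G(R+1)+2)E$, and so
$$
\|\xi-r\zeta_i\|\le M_3E,\qquad M_3:=(\Gamma G(R+1)+3)/\gamma.
$$
For $r>0$, convexity gives $\|\xi-\widehat\xi\|\le M_3E$. For $r=0$ this follows from \eqref{scale}, since $M_3\ge R$.

\smallskip
\noindent{\em Step 3: The final state.} We have
$$
x(T)=S(L+1)\xi+z_{u_{\widehat\xi}}(1)+rS(1)z_{u_*}(L)+e(T).
$$
Using \eqref{inputs} and $\|\widehat\xi\|\le Rr$, we get
$$
\|x(T)\|\le\big(GM_3+R+\|S(1)\|+1\big)E.
$$
The constant here is independent of $T_0$ and $\eta$. By \eqref{scale},
$$
E\le(1+\Gamma)\varepsilon+\Gamma^2G\,\eta\,\|S(T_1)P\|\,\|x(0)\|.
$$
With \eqref{eps}, this proves the first estimate. The second follows from \eqref{eps} and \eqref{scale}, because $|u|$ is bounded by a constant multiple of $r$.
\end{proof}

\begin{theorem}\label{thm_main}
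Assume {\em(A1)--(A3)}, and let $\omega\ge0$. The following are equivalent.
\begin{enumerate}
\item For each sensor signal there is a controller, which may depend on the entire signal, such that when $D=0$, closed loop solutions exist from all initial states, and all of them satisfy $e^{\omega t}x(t)\to0$.
\item Conditions {\em(C)} and {\em(V)} hold.
\item There are one controller and constants $M$ and $\omega'>\omega$ such that
\begin{equation}\label{iss}
\|x(t)\|+|u(t)|\le Me^{-\omega't}\|x(0)\|+MD\qquad(t\ge0)
\end{equation}
for all sensor signals, initial states, and bounded $f,v$.
\end{enumerate}
The controller in {\em(3)} can be taken to be periodic, with the input a globally Lipschitz function of finitely many samples of $y$ from the current period. If $A_+$ has only real eigenvalues, then {\em(V)} can be replaced by {\em(H)}, and it suffices to require {\em(1)} for constant signals.
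\end{theorem}

\begin{proof}
It is clear that (3) implies (1).

Assume (1). If (C) fails, then by the Hautus test there are a nonzero complex-valued functional $\ell$ on $X_+$ and a $\mu$ with $\operatorname{Re}\mu\ge-\omega$, such that $\ell A_+=\mu\ell$ and $\ell B_+=0$. Then $\ell Px(t)=e^{\mu t}\ell Px(0)$ for every input, contrary to (1).

If (V) fails for $\xi$, choose $C(t)\in\calC$ with $C(t)S(t)\xi=0$ for each $t\ge0$. Let $x$ be a closed loop solution for this signal. Then $x+S(\cdot)\xi$ is another, with the same $u$ and $y$. So $e^{\omega t}S(t)\xi\to0$, which is impossible. Thus (2) holds. If (H) fails, then the same argument works with an eigenvector $\xi$ and a constant signal. With Lemma~\ref{lem_leading}, this accounts for the last assertion.

Assume (2). If $X_+=\{0\}$, take $u=0$. Otherwise fix $\omega'\in(\omega,\sigma)$. Since $T-T_0=2L+1$ is fixed, we can first choose $T_0$, and then $\eta$, so that
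$$
M_1e^{-\sigma T_0}\le\tfrac12e^{-\omega'T},\qquad M_1\eta\|S(T_1)P\|\le\tfrac12e^{-\omega'T}.
$$
Proposition~\ref{prop_period}, applied in each period, gives
$$
\|x(kT)\|\le e^{-\omega'kT}\|x(0)\|+\frac{M_2D}{1-e^{-\omega'T}}\qquad(k\ge0).
$$
Its second estimate then yields \eqref{iss}.
\end{proof}

\section{Control system}\label{sec_system}

\noindent Let $\Omega\subset\mR^d$ be a bounded domain with smooth boundary. Let $q\in C^\infty(\overline\Omega)$ and $g_1,\dots,g_m\in C^\infty(\partial\Omega)$ be real-valued. There are $p$ point sensors, whose configuration $a(t)=(a_1(t),\dots,a_p(t))$ lies in a nonempty compact set $K\subset\overline\Omega{}^{\,p}$. Consider
$$
\begin{array}{rll}
\text{(PDE)}&w_t=\Delta w+qw+f&\text{in }\Omega,\\[0.1cm]
\text{(BC)}&\partial_nw=u_1(t)g_1+\dots+u_m(t)g_m&\text{on }\partial\Omega,\\[0.1cm]
\text{(Observation)}&y_i(t)=w(a_i(t),t)+v_i(t)&(1\le i\le p).
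\end{array}
$$
We take $X=C(\overline\Omega)$ with the supremum norm, and write $w(t)=w(\cdot,t)$. The Neumann realisation of $\Delta+q$ generates a compact analytic $C_0$-semigroup on $X$ \cite[Chapter~3]{Lun}. Its kernel $H$ is continuous and symmetric, and for some $c_1,c_2>0$,
$$
0\le H(t,x,x')\le c_1t^{-d/2}e^{-c_2|x-x'|^2/t}\qquad(0<t\le1);
$$
see \cite[Chapter~3]{Dav}. The mild solution is given by \eqref{system}, with
$$
b(t)u=\sum_lu_l\int_{\partial\Omega}H(t,\cdot,x')g_l(x')\,dx'.
$$
The kernel bound gives $\|b(t)\|=O(t^{-1/2})$ as $t\searrow0$. Point evaluation depends strongly continuously on the point. So (A1)--(A3) hold. Below, an eigenfunction is any nonzero real element of a Neumann eigenspace of $\Delta+q$.

\begin{theorem}\label{thm_pde}
For the system above and $\omega\ge0$, the following are equivalent.
\begin{enumerate}
\item For each fixed $a\in K$, some controller achieves $e^{\omega t}\|w(t)\|\to0$ for all initial states, when $D=0$.
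\item For each eigenfunction $\varphi$ with eigenvalue $\ge-\omega$,
$$
\Big(\int_{\partial\Omega}\varphi g_l\Big)_{l=1}^m\neq0,\quad\text{and}\quad(\varphi(a_i))_{i=1}^p\ne0\ \text{ for all }a\in K.
$$
\item One controller achieves \eqref{iss}, with some $M$ and $\omega'>\omega$, for all functions $a:[0,\infty)\to K$.
\end{enumerate}
\end{theorem}

\begin{proof}
The spectrum is real, and the left eigenvectors of $A_+$ are the functionals $w\mapsto\int_\Omega w\varphi$. By the symmetry of $H$, such a functional maps $B_+u$ to $\sum_lu_l\int_{\partial\Omega}\varphi g_l$. So (2) consists of (C) and (H), and Theorem~\ref{thm_main} applies.
\end{proof}

\noindent{\bf The rod.} For \eqref{rod}, we have $\varphi_k(1)=\pm1$. Hence a decay rate greater than $\omega$ is achievable for all motions in $K\subset[0,1]$ if and only if
$$
K\cap Z_{\lambda+\omega}=\emptyset.
$$
For the plant of \cite{Sas}, where $\lambda=0$, the supremum of the achievable rates is therefore $\pi^2k^2$, where $k$ is the least index such that $\varphi_k$ has a zero in $K$. (It is infinite if there is no such index.) For example, it is $\pi^2$ for $K=[\frac12,\frac34]$, and $16\pi^2$ for $K=[0.6,0.7]$.

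\smallskip

\noindent{\bf Travelling waves.} Frozen positions do not decide the matter when the spectrum is not real. On the circle $\mR/2\pi\mZ$, consider
$$
w_t=w_{xx}-w_x+\lambda w+u(t)\delta_0,\qquad\lambda\ge1,
$$
with $\omega=0$ and one sensor in a closed arc of length $\ell$. The eigenvalues $\lambda-k^2-ik$ are simple, with eigenfunctions $e^{ikx}$, so (C) holds. By Lemma~\ref{lem_leading}, condition (V) need only be checked on the constants and on the waves $\cos(k(x-t)+\theta)$, $1\le k\le\sqrt\lambda$. Such a wave is at some time free of zeroes on the arc exactly when $k\ell<\pi$. So every fixed position permits stabilisation, whereas arbitrary motion can be tolerated if and only if $\ell<\pi/\lfloor\sqrt\lambda\rfloor$.

\section{Computation of the tolerance of linear controllers}\label{sec_linear}

\noindent We now consider the rod \eqref{rod}, with $\omega=0$ and $D=0$. Let $I\subset[0,1]$ be a compact interval. A {\em path} is a right-continuous, piecewise continuous function with values in $I$. A controller is {\em uniformly stabilising on $I$} if, for some $M,\omega'>0$, we have $\|w(t)\|\le Me^{-\omega't}\|w(0)\|$ for all paths and initial states.

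By a {\em linear controller} we mean a linear map from piecewise continuous outputs to locally bounded measurable inputs, with two properties:
\begin{itemize}
\item If $y=0$ on $[0,t)$, then $u=0$ on $[0,t)$.
\item For every starting time $t_0\ge0$, state $w(t_0)$ and path, the closed loop with $y=0$ on $[0,t_0)$ has exactly one solution on $[t_0,\infty)$.
\end{itemize}
Neither time invariance nor finite order is assumed.

We also consider the rod with insulated ends and a {\em moving actuator}, $w_t=w_{xx}+\lambda w+u(t)\delta_{a(t)}$, that is,
\begin{equation}\label{act}
w(t)=S(t)w(0)+\int_0^tH(t-\tau,\cdot,a(\tau))u(\tau)\,d\tau.
\end{equation}
Here a {\em causal controller} is any rule giving a locally bounded measurable input, whose restriction to $[0,t)$ is determined by $w(0)$ and the path on $[0,t)$, for each $t>0$. It may therefore use the full state and the current position.

Both problems have the same obstruction. A {\em hiding system of rate $\gamma>0$ on $I$} consists of a number $h>0$, nonzero $\psi_0,\dots,\psi_n\in X$, continuous $\alpha_0,\dots,\alpha_n:[0,h]\to I$, and real numbers $\theta_{ij}$, such that for all $i,j$,
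\begin{gather}
(S(t)\psi_i)(\alpha_i(t))=0\qquad(0\le t\le h),\label{hide1}\\
\psi_j=\sum_i\theta_{ij}S(h)\psi_i,\qquad\sum_i|\theta_{ij}|\le e^{-\gamma h}.\label{hide2}
\end{gather}
Each $\psi_i$ has to be hidden only for the time $h$, which is compatible with (V). Superposition turns this into a lasting obstruction.

\begin{proposition}\label{prop_obstruct}
Suppose that there is a hiding system of rate $\gamma$ on $I$.
\begin{enumerate}
\item For each linear controller of \eqref{rod} and each integer $k\ge1$, there are a path and a state $w(0)\ne0$ with $\|w(kh)\|\ge e^{\gamma kh}\|w(0)\|$.
\item For each causal controller of \eqref{act}, there are a path, a state $w(0)$ and an $\epsilon>0$ with $\|w(kh)\|\ge\epsilon e^{\gamma kh}$ for all integers $k\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) For $0\le l\le k$, a word $\mathbf i=(i_l,\dots,i_{k-1})$ defines a path, equal to $\alpha_{i_s}(t-sh)$ on $[sh,(s+1)h)$ for $l\le s<k$, and to a fixed point of $I$ on $[kh,\infty)$. Let $W_l(\mathbf i)\psi$ be the state at time $kh$ of the closed loop started from $\psi$ at time $lh$ along this path. By uniqueness, $W_l(\mathbf i)$ is linear. Also $W_k$ is the identity.

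Let $l<k$ and $\mathbf i'=(i_{l+1},\dots,i_{k-1})$. Take the solution started from $S(h)\psi_i$ at time $(l+1)h$ along $\mathbf i'$. Its output and input vanish before that time. Extend it backwards to $[lh,(l+1)h]$ by $S(t-lh)\psi_i$. By \eqref{hide1}, the result is the solution started from $\psi_i$ at time $lh$ along $(i,\mathbf i')$. Thus $W_{l+1}(\mathbf i')S(h)\psi_i=W_l(i,\mathbf i')\psi_i$, and \eqref{hide2} gives
$$
W_{l+1}(\mathbf i')\psi_j=\sum_i\theta_{ij}W_l(i,\mathbf i')\psi_i.
$$
So $m_l:=\max_{\mathbf i,j}\|W_l(\mathbf i)\psi_j\|$ satisfies $m_{l+1}\le e^{-\gamma h}m_l$. Consequently $m_0\ge e^{\gamma kh}\max_j\|\psi_j\|$, which proves (1).

(2) Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(0,1)$, and define $\Phi(w):=\max_j|\langle w,\psi_j\rangle|$. Take $w(0)=\psi_0$, so that $\Phi(w(0))>0$. Suppose that the path has been chosen on $[0,kh)$. This determines $w(kh)$. By \eqref{hide2}, there is an $i$ with
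$$
|\langle w(kh),S(h)\psi_i\rangle|\ge e^{\gamma h}\Phi(w(kh)).
$$
Put $a(kh+\tau):=\alpha_i(h-\tau)$ for $0\le\tau<h$. By the symmetry of $H$,
\begin{align*}
\langle w(kh+h),\psi_i\rangle={}&\langle w(kh),S(h)\psi_i\rangle\\
&+\int_0^h(S(h-\tau)\psi_i)(\alpha_i(h-\tau))\,u(kh+\tau)\,d\tau.
\end{align*}
By \eqref{hide1}, the integral is zero for every input. Hence $\Phi(w(kh))\ge e^{\gamma kh}\Phi(w(0))$ for all $k$, and (2) follows.
\end{proof}

\noindent For the usual linear controllers, the jumps of the path in (1) are inessential. Suppose that $u(t)=\int_{[0,t]}y\,d\nu_t$, where $(\nu_t)$ is a measurable family of signed measures whose total variations are locally bounded in $t$. This covers finite-dimensional, sampled-data and delayed linear feedback with locally bounded coefficients. The closed loop equation has the form $w=S(\cdot)w(0)+F_aw$. As $\|b(t)\|=O(t^{-1/2})$, the operator $F_a$ is a contraction, uniformly in the path $a$, for the norm $\sup_{t\le kh}e^{-st}\|w(t)\|$ with $s$ large. One-sided mollification gives smooth paths $a_j\to a$ pointwise. For fixed $w$, the corresponding inputs converge boundedly and pointwise, so $F_{a_j}w\to F_aw$ uniformly. Thus the solutions converge, and (1) holds for a smooth path, up to a factor $\frac12$.

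\begin{lemma}\label{lem_dominant}
Let $Y$ be the span of finitely many modes, including $\varphi_0$ and $\varphi_1$. Let $\psi_0,\dots,\psi_n$ be a basis of $Y$, each member of which has a zero in the interior of $I$. Write $A\psi_j=\sum_im_{ij}\psi_i$. If
$$
m_{jj}-\sum_{i\ne j}|m_{ij}|>\gamma>0\quad\text{for all }j,
$$
then there is a hiding system of rate $\gamma$ on $I$.
\end{lemma}

\begin{proof}
Let $x_j$ be the given zero of $\psi_j$. As $\varphi_1'(x_j)\ne0$, adding a small multiple of $\varphi_1-\varphi_1(x_j)$ to $\psi_j$ makes this zero simple. The functions remain a basis, and the strict inequalities persist. The implicit function theorem now gives $h>0$ and $\alpha_j$ satisfying \eqref{hide1}.

Let $\mathbf M=(m_{ij})$, and let $\|\cdot\|_1$ be the maximal absolute column sum. For small $t>0$ we have $\|1-t\mathbf M\|_1\le1-\gamma t$. Hence $\|e^{-h\mathbf M}\|_1\le e^{-\gamma h}$, and \eqref{hide2} holds with $(\theta_{ij}):=e^{-h\mathbf M}$.
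\end{proof}

\noindent From now on, let $\lambda\ge\pi^2$ and $I=[c-\rho,c+\rho]\subset[0,1]$ with $\rho>0$. Put
$$
c_*:=\min\{c,1-c\},\qquad N:=\Big\lfloor\frac{\sqrt\lambda}\pi\Big\rfloor,\qquad n:=\Big\lfloor\frac{c_*\sqrt\lambda}\pi\Big\rfloor.
$$

\begin{proposition}\label{prop_hiding}
If $\rho>2\cdot8^{-n}/c_*$, then there is a hiding system of rate $\lambda/8$ on $I$.
\end{proposition}

\begin{proof}
Hiding systems involve only the uncontrolled equation. So by the reflection $x\mapsto1-x$, we may assume that $c=c_*$. As $c\rho\le\frac14$, we have $n\ge2$, and so $\sqrt\lambda\ge4\pi$.

Modes with $k\le\sqrt\lambda/(2\pi)$ have $\lambda_k\ge3\lambda/4$. If one of them has a zero in $I$, then it forms a hiding system by itself, with a constant $\alpha_0$. So assume that none does. Taking $k=1$ shows that $c<\frac12$. Choose $\delta$ with $2\cdot8^{-n}/c<\delta<\rho$, and put $a:=c-\delta$, $\widetilde a:=c+\delta$.

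\smallskip
\noindent{\em Step 1: Choice of modes.} Put $k_0:=0$ and $k_1:=1$. As $\frac1{2c}>1$, we can choose integers $k_2,\dots,k_n$ so that
$$
\frac{i-1}{2c}<k_i<\frac i{2c}\qquad(1\le i\le n).
$$
Then $k_0<\dots<k_n<\sqrt\lambda/(2\pi)$. So $\mu_i:=\lambda_{k_i}$ satisfies $\lambda=\mu_0>\dots>\mu_n>3\lambda/4$. For $f_i:=\varphi_{k_i}/\varphi_{k_i}(a)$, we have $f_i(a)=1$ and
$$
f_i(\widetilde a)-1=-\frac{2\sin(k_i\pi c)\sin(k_i\pi\delta)}{\cos(k_i\pi a)}.
$$
Let $i\ge1$. Since $\varphi_{k_i}$ has no zero in $[a,\widetilde a]$, we have $2k_i\delta<1$, and $\cos(k_i\pi a)$ has the sign of $\cos(k_i\pi c)$. Thus $f_i(\widetilde a)-1$ has the sign of $-\sin(2\pi ck_i)$, which is $(-1)^i$. Also $|f_1(\widetilde a)-1|\ge8c\delta$, because $\sin(\pi t)\ge2t$ on $[0,\frac12]$.

\smallskip
\noindent{\em Step 2: Divided differences.} With $\beta:=\lambda/2$, define
\begin{equation}\label{divided}
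e_j:=\beta^j\sum_{i=0}^j\frac{f_i}{\prod_{0\le l\le j,\ l\ne i}(\mu_i-\mu_l)}\qquad(0\le j\le n).
\end{equation}
These form a basis of the span of $f_0,\dots,f_n$. We have $e_0=1$ and $Ae_0=\lambda e_0$. For $j\ge1$,
$$
Ae_j=\mu_je_j+\beta e_{j-1},\qquad e_j(a)=0,
$$
the latter because divided differences of a constant vanish. For the same reason,
$$
e_n(\widetilde a)=\beta^n\sum_{i=1}^n\frac{f_i(\widetilde a)-1}{\prod_{0\le l\le n,\ l\ne i}(\mu_i-\mu_l)}.
$$
The $i$th denominator has sign $(-1)^i$, so by Step~1 all terms are positive. We keep the term $i=1$. Since $|\mu_1-\mu_0|\le(\frac\pi{2c})^2$, and $|\mu_1-\mu_l|\le(\frac{\pi l}{2c})^2$ for $l\ge2$, its denominator has modulus at most $(\frac\pi{2c})^{2n}(n!)^2$. Moreover $\beta(\frac{2c}\pi)^2\ge2n^2$ and $n^n/n!\ge2^{n-1}$. Therefore
$$
e_n(\widetilde a)\ge8c\delta\cdot2^n\Big(\frac{n^n}{n!}\Big)^2\ge2c\delta\cdot8^n>4.
$$

\smallskip
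\noindent{\em Step 3: The basis.} Let $\kappa:=1/e_n(\widetilde a)\in(0,\frac14)$. Put $\psi_0:=e_0-\kappa e_n$, and $\psi_j:=e_j$ for $j\ge1$. Then $\psi_0$ vanishes at $\widetilde a$, and the others vanish at $a$. We have
\begin{align*}
A\psi_0&=\lambda\psi_0+\kappa(\lambda-\mu_n)\psi_n-\kappa\beta\psi_{n-1},\\
A\psi_1&=\mu_1\psi_1+\beta\psi_0+\kappa\beta\psi_n,\\
A\psi_j&=\mu_j\psi_j+\beta\psi_{j-1}\qquad(2\le j\le n).
\end{align*}
In each line the diagonal coefficient exceeds $3\lambda/4$, and the moduli of the others add up to less than $5\lambda/8$. Lemma~\ref{lem_dominant} completes the proof.
\end{proof}

\noindent We remark that two growing modes already make nonlinearity necessary for some intervals. Let $\lambda>\pi^2$, and fix $\widetilde a\in(0,\frac12)$ with $[\widetilde a,\frac12)\cap Z_\lambda=\emptyset$. Use \eqref{divided} with only the modes $\varphi_0,\varphi_1$, with $\beta=\lambda_1/2$, and with $a\in(\widetilde a,\frac12)$. As $a\nearrow\frac12$, we have $\kappa:=1/e_1(\widetilde a)\to0$. So the matrix of $A$ in the basis $e_0-\kappa e_1,e_1$ tends to $\left[\begin{smallmatrix}\lambda_0&\beta\\0&\lambda_1\end{smallmatrix}\right]$. For $a$ near $\frac12$, Lemma~\ref{lem_dominant} gives a hiding system on an interval slightly larger than $[\widetilde a,a]$, and disjoint from $Z_\lambda$.

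The next result shows that linear controllers do tolerate some exponentially small amplitude.

\begin{proposition}\label{prop_linear}
If $\rho\le e^{-10N}\dist(c,Z_\lambda)$, then a periodic linear controller is uniformly stabilising on $I$.
\end{proposition}

\begin{proof}
Put $d_0:=\dist(c,Z_\lambda)>0$. Then $|\varphi_k(c)|\ge2d_0$ for $0\le k\le N$. Write $w(0)=\sum_{k=0}^Nx_k\varphi_k+w_-$ with $Pw_-=0$, and put $|x|_1:=\sum_k|x_k|$. On $\ker P$ use the equivalent norm $\|w_-\|_*:=\sup_{t\ge0}e^{\sigma t}\|S(t)w_-\|$. The period will be $T:=(N+1)/\lambda$.

Apply $u=0$ on $[0,N/\lambda]$. With $z_k:=e^{\lambda_k/\lambda}\in[1,e]$, we have for $0\le j\le N$ that
$$
\Big|y(j/\lambda)-\sum_kx_k\varphi_k(c)z_k^j\Big|\le\pi Ne^N\rho\,|x|_1+\|w_-\|_*.
$$
Let $\sum_j\ell_{kj}z^j=\prod_{l\ne k}\frac{z-z_l}{z_k-z_l}$ be the Lagrange polynomials. We have
$$
|z_k-z_l|\ge\frac{|k^2-l^2|}{(N+1)^2},\qquad\prod_{l\ne k}|k^2-l^2|\ge\frac{(N-k)!\,(N+k)!}2\ge\frac{(N!)^2}2.
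$$
As $(N+1)^N\le e^NN!$, it follows that $\sum_j|\ell_{kj}|\le2(1+e)^Ne^{2N}\le2e^{4N}$. Put $\widehat x_k:=\varphi_k(c)^{-1}\sum_j\ell_{kj}\,y(j/\lambda)$. For some constant $M'$,
$$
e^{\lambda T}|x-\widehat x|_1\le\pi N(N+1)e^{6N+1}\frac\rho{d_0}\,|x|_1+M'\|w_-\|_*.
$$
Since $N(N+1)\le e^N$, the coefficient of $|x|_1$ is at most $\pi e^{1-3N}<\frac12$.

On $[N/\lambda,T]$, use Lemma~\ref{lem_steer}(2) to add $-S(T)\sum_k\widehat x_k\varphi_k$ to the final state, with an error of at most $\eta|\widehat x|_1$. For every path, the pair $(|x|_1,\|w_-\|_*)$ at time $T$ is then bounded componentwise by its initial value multiplied by a fixed nonnegative matrix
$$
\begin{bmatrix}1/2&M'\\0&e^{-\sigma T}\end{bmatrix}+O(\eta).
$$
For small $\eta$, this matrix has spectral radius less than $1$. Repeating the procedure with period $T$ proves the claim.
\end{proof}

\begin{theorem}\label{thm_rod}
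Let $\lambda\ge\pi^2$, let $I=[c-\rho,c+\rho]\subset[0,1]$ with $\rho>0$, and let $c_*,N,n$ be as above.
\begin{enumerate}
\item The rod \eqref{rod} has a controller that is uniformly stabilising on $I$ if and only if $\rho<\dist(c,Z_\lambda)$.
\item If $\rho\le e^{-10N}\dist(c,Z_\lambda)$, then this controller can be taken linear.
\item If $\rho>2\cdot8^{-n}/c_*$, then no linear controller is uniformly stabilising on $I$. In fact, for each linear controller there are arbitrarily large $t$ for which some path and some $w(0)\ne0$ give
$$
\|w(t)\|\ge e^{\lambda t/8}\|w(0)\|.
$$
\item If $\rho>2\cdot8^{-n}/c_*$, then for each causal controller of the moving actuator system \eqref{act}, some path and some initial state give
$$
\limsup_{t\to\infty}e^{-\lambda t/8}\|w(t)\|>0.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Theorem~\ref{thm_pde}, and (2) is Proposition~\ref{prop_linear}. Parts (3) and (4) follow from Propositions~\ref{prop_obstruct} and~\ref{prop_hiding}.
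\end{proof}

\noindent By the Borel--Cantelli lemma, for almost every $c$ there is an $\epsilon>0$ with $|c-j/k|\ge\epsilon k^{-3}$ for all fractions $j/k$. For such $c$, the exact tolerance $\dist(c,Z_\lambda)$ is at least a constant multiple of $\lambda^{-3/2}$, while by (2) and (3) the tolerance of linear controllers is $e^{-\Theta(\sqrt\lambda)}$. We do not claim that the constants in these exponents are optimal.

\smallskip

\noindent{\bf Numerical example.} Let $c=\frac13$ and $\lambda=\pi^2N^2$, where $N$ is a multiple of $3$. We have
$$
\Big|\frac13-\frac{2j-1}{2k}\Big|=\frac{|2k-3(2j-1)|}{6k}.
$$
The least value of the numerator over $j$ is $3$ if $k$ is a multiple of $3$, and $1$ otherwise. So the exact tolerance is $\frac1{6(N-1)}$, whereas no linear controller is uniformly stabilising once $\rho>6\cdot2^{-N}$. Rounded values are shown below.

\begin{center}
{\footnotesize
\renewcommand{\arraystretch}{1.3}
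\begin{tabular}{|l|c|c|c|c|}
\hline
$N$&$12$&$18$&$30$&$60$\\ \hline
All controllers (exact)&$1.5\cdot10^{-2}$&$9.8\cdot10^{-3}$&$5.7\cdot10^{-3}$&$2.8\cdot10^{-3}$\\ \hline
Linear (upper bound)&$1.5\cdot10^{-3}$&$2.3\cdot10^{-5}$&$5.6\cdot10^{-9}$&$5.3\cdot10^{-18}$\\ \hline
\end{tabular}}
\end{center}

\end{document}
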